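# Slow Catch-Up, Then Overtaking: A Functional Scaling Law for the Cross-Entropy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional scaling laws (FSLs) express the loss of stochastic gradient descent (SGD) through its learning rate and batch size schedules. For hard tasks they predict that a small-batch run catches up quickly after switching to large batches, so that annealing should use a vanishing fraction of the data. These laws were derived for the square loss. We prove the corresponding law for the **cross-entropy loss**, in logistic regression with power-law Gaussian features. It holds for discrete SGD, from above and below, uniformly over all schedules with learning rates below a constant. It contains a **third term, quadratic in the schedule**, which appears because gradient noise inflates the target that SGD learns. On easy tasks this term is negligible. On every hard task it rules out fast catch-up and makes the square-loss optimal schedules polynomially suboptimal. The optimal annealing fraction does not vanish: it has order $(\eta/B_{\min})^{2/(1+s)}$, where $s$ is the source exponent. Finally, the switched run later **overtakes** large-batch and even full-batch training at an equal number of steps, which is impossible under the square loss.

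## 1 Introduction

Large pretraining runs usually start with noisy updates and reduce the noise later, by enlarging the batch or lowering the learning rate. How long this reduction can be postponed depends on what the noisy phase leaves behind in the model.

Wang et al. (2026) studied this question with the FSL of Li et al. (2025). In that law, the noisy phase leaves behind only centered fluctuations. On hard tasks these decay faster than the signal is learned. A run that switches to a large batch therefore joins the large-batch loss curve in negligible relative time, and the optimal large-batch phase uses a polynomially small fraction of the data. Li et al. (2026) obtain the same fraction for learning rate decay.

Both arguments use the square loss, for which noise does not move the mean iterate. The models they aim to describe are trained with cross-entropy, for which it does. We keep the features, target and optimizer of Wang et al. (2026), and replace regression by logistic classification. We prove three results.

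- **An FSL for cross-entropy (Theorem 1).** The expected excess risk is comparable to the two known terms plus an explicit quadratic functional of the schedule. We use no diffusion approximation, and the signal need not be weak. The two-term law remains valid exactly when $s\ge 1-1/\beta$.
- **The optimal switching point (Theorem 2).** On hard tasks, the best annealing fraction has an order that does not depend on the data budget. This concerns the minimizer of the true expected loss, so it requires an expansion finer than a law up to constants.
- **Overtaking (Theorem 3).** On hard tasks, catching up takes a time proportional to the length of the small-batch phase. The switched run then moves strictly ahead, and we determine the order of the crossing time.

### 1.1 Related Work

**Schedule-dependent scaling laws.** Li et al. (2025) introduced the FSL. Optimal schedules for least squares were derived by Wang et al. (2026), Li et al. (2026), and Bordelon and Mori (2026). Later work treats joint schedules under general spectral conditions (Y. Wang et al., 2026), momentum (J.-N. Wang et al., 2026), and signSGD (Z. Wang et al., 2026). All of these analyses concern quadratic risks.

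**Training dynamics under cross-entropy.** Collins-Woodfin et al. (2023) derive high-dimensional limits of SGD on Gaussian generalized linear models, over bounded or logarithmic horizons. Collins-Woodfin and Seroussi (2025) and Tsiolis et al. (2026) study multiclass SGD dynamics. Chen et al. (2026) prove scaling laws for full-batch gradient descent in sketched softmax regression. We know of no earlier law containing the third term found here.

**Noise-induced bias.** In finite dimension, constant-step SGD on a non-quadratic objective generally has a stationary bias proportional to the step size (Bach and Moulines, 2013; Dieuleveut et al., 2020). Norm inflation is known for the high-dimensional logistic maximum likelihood estimator (Sur and Candès, 2019). Lee et al. (2026) describe how fluctuations drive norm growth in an isotropic softmax model with hard labels. Our mechanism is of the same kind. What we determine is how the bias spreads over a power-law spectrum, and hence how long it survives a change of schedule.

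## 2 Preliminaries

**Notation.** The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants. These constants, like $c$ and $C$, depend on the data distribution but never on the schedule or the horizon. We write $|\cdot|$ for the $\ell^2$ norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 2.1 Feature-Space Logistic Regression

The features are $\phi\sim\mathcal N(0,H)$ with $H=\mathrm{diag}(\lambda_1,\lambda_2,\dots)$ and $\lambda_1\ge\lambda_2\ge\cdots$. The label $y\in\{0,1\}$ equals $1$ with probability $\sigma(\langle\theta^\star,\phi\rangle)$, where $\sigma(t)=1/(1+e^{-t})$. The risk and excess risk are
$$
\mathcal R(\theta)=\mathbb E\big[\log(1+e^{\langle\theta,\phi\rangle})-y\langle\theta,\phi\rangle\big],\qquad \mathcal E(\theta)=\mathcal R(\theta)-\mathcal R(\theta^\star).
$$

**Assumption (power laws).** For some $\beta>1$ and $s>0$, we have $\lambda_j\asymp j^{-\beta}$ and $\lambda_j|\theta^\star_j|^2\asymp j^{-1-s\beta}$.

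This is assumed throughout. Put $\kappa=1-1/\beta$. We call the task *hard* if $s<\kappa$ and *easy* otherwise.

**One-pass SGD.** A schedule is a deterministic sequence of learning rates $\eta_k>0$ and batch sizes $B_k\in\mathbb N\cup\{\infty\}$, where $B_k=\infty$ means the population gradient. From $\theta_0=0$, with fresh samples at each step,
$$
\theta_{k+1}=\theta_k-\frac{\eta_k}{B_k}\sum_{i=1}^{B_k}\big(\sigma(\langle\theta_k,\phi_{k,i}\rangle)-y_{k,i}\big)\phi_{k,i}.
$$
The *noise level* is $\gamma_k=\eta_k/B_k$ and the *time* is $t_k=\sum_{i<k}\eta_i$. For a horizon $K$, put $T=t_K$ and $\tau_k=T-t_k$.

### 2.2 The Functional Scaling Law for the Square Loss

For least squares with label noise of constant order, the FSL states that the expected excess risk is comparable to $S_K+V_K$, where
$$
S_K=(1+T)^{-s},\qquad V_K=\sum_{k<K}\frac{\eta_k\gamma_k}{(1+\tau_k)^{1+\kappa}}.
$$
The first term is the unlearned signal. The second is the noise that has not yet been forgotten.

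## 3 Theoretical Analyses under Cross-Entropy

> *Which law governs the cross-entropy loss, and when does it tell us to switch?*

### 3.1 A Three-Term Functional Scaling Law

Define the *inflation term*
$$
M_K=\sum_{k,l<K}\frac{\eta_k\gamma_k\,\eta_l\gamma_l}{(1+\tau_k+\tau_l)^{2+s}}.
$$

**Theorem 1 (FSL for cross-entropy).** There is $\eta_0>0$ such that, for every schedule with $\eta_k\le\eta_0$ and every $K$,
$$
\mathbb E\,\mathcal E(\theta_K)\asymp\Phi_K:=S_K+V_K+M_K .
$$

**Easy tasks.** If $s\ge\kappa$, then $M_K\lesssim V_K$ by (A.8) below. The square-loss law therefore holds unchanged.

**Hard tasks.** The kernel of $M_K$ depends on the target, through $s$. Suppose that $T\ge2$ and that the noise level equals $\gamma$ until time $T-\delta\ge T/2$. Whatever the schedule does afterwards, Theorem 1 gives
$$
\mathbb E\,\mathcal E(\theta_K)\gtrsim\gamma^2(1+\delta)^{-s}.
$$
With $D$ samples, the optimal schedules of Wang et al. (2026) and Li et al. (2026) have constant $\gamma$ and $\delta\asymp D^{(1+s)/(1+\kappa)}$. Their cross-entropy excess risk is thus at least of order $D^{-s(1+s)/(1+\kappa)}$.

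This is polynomially worse than $D^{-s}$, which is the best rate among the schedules of Theorem 1. Indeed, $T\le\eta_0D$ gives the lower bound $D^{-s}$, and schedule (1) below attains it.

### 3.2 The Optimal Switching Point

Fix a learning rate $\eta\le\eta_0$ and a smallest batch size $B_{\min}$, and put $\gamma=\eta/B_{\min}$. Let the data budget $D$ be a multiple of $B_{\min}$. A schedule using $D$ samples *anneals a fraction* $w\in(0,1]$ if:

- it processes the first $(1-w)D$ samples with $(\eta,B_{\min})$;
- it processes the rest with $\eta_k\le\eta$ and $B_k\ge B_{\min}$, and the noise level averaged over these samples is at most $\gamma/2$.

This includes every stage-wise schedule whose later batches have size at least $2B_{\min}$. It also includes linear or faster decay of the learning rate to zero.

**Theorem 2 (Optimal annealing fraction).** Let $s<\kappa$. There is $\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$. Minimize the expected final excess risk over all $w$ and all schedules annealing a fraction $w$. Suppose that a schedule annealing a fraction $w_D$ comes within a factor $1+o(1)$ of the infimum as $D\to\infty$. Then, for all large $D$,
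$$
w_D\asymp\gamma^{2/(1+s)},
$$
with constants independent of $\eta$, $B_{\min}$ and $D$. The same holds if the minimization is restricted to the constant learning rate $\eta$.

**A schedule of the right length.** The proof compares with the following ramp, used during a final period of length $\delta\approx\gamma^{2/(1+s)}\cdot\gamma D$:
$$
\eta_k=\eta,\qquad B_k=2B_{\min}\Big\lceil\big(\delta/(1+\tau_k)\big)^{(1+\kappa)/2}\Big\rceil. \tag{1}
$$
This is the growth profile of Wang et al. (2026), started much earlier. Their annealing fraction has order $D^{-(\kappa-s)/(1+\kappa)}$.

## 4 Slow Catch-Up and the Overtaking Effect

Use a constant learning rate $\eta\le\eta_0$ and switch from batch size $B_1$ to $B_2>B_1$ at time $t_\star$. Put $\gamma=\eta/B_1$. Let $\mathcal E_{B_1\to B_2}(t)$ and $\mathcal E_{B_2}(t)$ be the expected excess risks of the switched run and of the constant-$B_2$ run. For $1\le\delta\le t_\star$, evaluating the sums in Theorem 1 gives
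$$
\mathcal E_{B_1\to B_2}(t_\star+\delta)\asymp\mathcal E_{B_2}(t_\star+\delta)+\gamma\,\delta^{-\kappa}+\gamma^2\delta^{-s}.
$$

Suppose the task is hard and $B_2$ is so large that $\mathcal E_{B_2}\asymp t_\star^{-s}$. The middle term reaches this level after a time of order $t_\star^{s/\kappa}\ll t_\star$, which is the fast catch-up of Wang et al. (2026). The last term needs a time of order $\gamma^{2/s}t_\star$. For fixed $\gamma$ and any $\delta=o(t_\star)$, the ratio of the two losses tends to infinity.

Catch-up can still look quick, because $\gamma^{2/s}$ may be small. On a longer scale, the order of the two curves reverses.

**Theorem 3 (Overtaking).** Let $s<\kappa$, and fix $\eta\le\eta_0$ and $B_1<\infty$. Let $t_\star\to\infty$ with $B_2/t_\star^{s}\to\infty$, where $B_2=\infty$ is allowed. Suppose that $\delta\le t_\star$ and that $\delta/t_\star$ has a positive limit. Then, for all large $t_\star$,
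$$
c\gamma^2\Big(\frac{t_\star}{\delta}\Big)^{s}-C\gamma\;\le\;\frac{\mathcal E_{B_1\to B_2}(t_\star+\delta)}{\mathcal E_{B_2}(t_\star+\delta)}-1\;\le\;C\gamma^2\Big(\frac{t_\star}{\delta}\Big)^{s}-c\gamma .
$$

For small $\gamma$, the curves therefore cross at $\delta\asymp\gamma^{1/s}t_\star$. Beyond this scale the switched run has a strictly lower loss, with the same number of steps and fewer samples.

This cannot happen for the square loss. There the second-moment matrix of the error obeys a monotone recursion, so enlarging a batch never increases the expected loss.

### 4.1 An Explanation via Target Inflation

Put $x=H^{1/2}\theta$, $v=H^{1/2}\theta^\star$ and $u=x-v$, and regard $\mathcal E$ as a function of $x$. For a standard normal $Z$, define
$$
a(r)=\mathbb E\,\sigma'(rZ),\qquad a_\star=a(|v|),\qquad\rho(x)=a_\star/a(|x|).
$$
Appendix A.1 proves the exact identity
$$
\nabla\mathcal E(x)=\frac1{\rho(x)}\,\nabla^2\mathcal E(v)\,\big(x-(1+f(x))\,v\big),\qquad\text{where } f(x)\asymp\mathcal E(x). \tag{2}
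$$
Logistic SGD thus follows a quadratic model, at a random speed, toward a target that is inflated in proportion to its own current excess risk.

Informally, a noisy phase has excess risk of order $\gamma$, so it learns an additional signal of size $\gamma v$. After the switch, that signal decays only as fast as $v$ itself can be learned, leaving $\gamma^2\delta^{-s}$. In the slowest directions, however, the model still falls short of $v$, and there the additional signal helps at first order in $\gamma$. These are the two terms of Theorem 3.

## 5 Conclusion

Under cross-entropy, gradient noise leaves behind both fluctuations and a bias with the spectrum of the target. The threshold $s=1-1/\beta$ decides which lasts longer. On hard tasks the bias does, and it determines the switching point, the catch-up time and the final order of the loss curves.

Our proofs cover binary labels, Gaussian features, and plain SGD with learning rates below a constant. We have run no experiments. Extending (2) to softmax, and testing the quadratic term on language-model loss curves, remain open.

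## References

- Athreya, K. B., Ney, P. E. (1972). *Branching Processes.* Springer.
- Bach, F., Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS.
- Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 88.
- Bordelon, B., Mori, F. (2026). Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.
- Chen, Z., Zheng, L., Liu, P., Zhou, Z., Zhou, D.-X. (2026). Metric-dependent scaling laws for sketched multiclass softmax regression. arXiv:2611.31995.
- Collins-Woodfin, E., Paquette, C., Paquette, E., Seroussi, I. (2023). Hitting the high-dimensional notes. arXiv:2308.08977.
- Collins-Woodfin, E., Seroussi, I. (2025). Exact dynamics of multi-class stochastic gradient descent. arXiv:2510.14074.
- Dieuleveut, A., Durmus, A., Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48.
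- Lee, H., Basil, M., Liu, Y., Gore, J. (2026). Optimizer-dependent training dynamics converge to the same one-third optimal data scaling. arXiv:2609.37745.
- Li, B., et al. (2025). Functional scaling laws in kernel regression: Loss dynamics and learning rate schedules. NeurIPS.
- Li, B., et al. (2026). Optimal learning rate schedules under functional scaling laws. arXiv:2602.06797.
- Sur, P., Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.
- Tsiolis, K. C., Wu, D., Thrampoulidis, C., Erdogdu, M. A. (2026). SGD in multiclass logistic regression: Sequential learning and scaling laws. arXiv:2609.07868.
- Wang, J., Li, B., Zhou, Z., Wang, M., Sun, Y., Zhang, J., Cai, X., Wu, L. (2026). Fast catch-up, late switching: Optimal batch size scheduling via functional scaling laws. arXiv:2602.14208. Cited as Wang et al. (2026).
- Wang, J.-N., et al. (2026). Momentum in large-batch training. arXiv:2609.02728.
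- Wang, Y., Liu, F., Chen, Y. (2026). From spectra to joint schedules in LLM pre-training. arXiv:2609.40148.
- Wang, Z., et al. (2026). When and how SignSGD outperforms SGD: A functional scaling law perspective. arXiv:2611.16560.

## Appendix A: Theoretical Setup and Proofs

Throughout, $p\ge2$ is arbitrary and constants may depend on it. We often use Minkowski's inequality in the form $\|X\|_p^2\le\sum_j\|X_j\|_p^2$. We start with $\eta_0\le\min(1/8,1/\lambda_1)$ and decrease it twice. Decreasing it does not affect constants already obtained.

### A.1 Reduction to Least Squares with a Moving Target

Write $\phi=H^{1/2}z$ with independent standard normal $z_j$. Put $r_\star=|v|$, $\hat v=v/r_\star$ and $\omega=1/a$. Gaussian integration by parts gives
$$
G(x):=\nabla\mathcal E(x)=a(|x|)\,x-a_\star v.
$$
SGD becomes
$$
x_{k+1}=x_k-\eta_kHG(x_k)+\eta_kH\zeta_k, \tag{A.1}
$$
where $\zeta_k$ is $G(x_k)$ minus the batch mean of $(\sigma(\langle x_k,z\rangle)-y)z$. Although $\zeta_k$ need not lie in $\ell^2$, the variable $\langle h,\zeta_k\rangle$ is defined for each $h\in\ell^2$.

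**Lemma A.1.** We have $\omega(0)=4$. For $r>0$,
$$
\omega''(r)>0,\qquad 0<\omega'(r)\le\sqrt{2\pi},\qquad \omega(r)>\sqrt{2\pi}\,r.
$$

Non-strict convexity is a case of the Busemann-type theorem of Ball (1988). We need strictness and give a direct proof.

*Proof.* Let $\varphi$ be the standard normal density. Let $X>0$ have density proportional to $\varphi(t)\sigma'(rt)$, and put $m_i=\mathbb EX^i$. Differentiating $a(r)=r^{-1}\int\varphi(t/r)\sigma'(t)\,dt$ gives
$$
\frac{ra'}{a}=m_2-1,\qquad \frac{r^2a''}{a}=m_4-5m_2+2,\qquad\text{so}\quad\omega''=\frac{m_2+2m_2^2-m_4}{r^2a}.
$$
Put $\psi(t)=r\tanh(rt/2)$. Integration by parts gives $m_{i+1}+\mathbb E[X^i\psi(X)]=i\,m_{i-1}$ for $i=1,2,3$.

We apply Chebyshev's association inequality twice. Under the $X^2$-weighted law, $X$ and the decreasing function $1+\psi(X)/X$ are negatively correlated. This reads $2m_1m_2\le m_3$. Under the $X$-weighted law, $X^2$ and $\psi(X)$ are strictly positively correlated. This reads $(3m_2-m_4)m_1>m_3(1-m_2)$. Since $m_2<1$, the two give $3m_2-m_4>2m_2(1-m_2)$, that is, $\omega''>0$.

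Finally, $\omega'(0)=0$, and $ra(r)=\int\varphi(t/r)\sigma'(t)\,dt$ increases strictly to $1/\sqrt{2\pi}$. Together with convexity, this proves the other claims. ∎

Define
$$
\chi=\sqrt{2\pi}\,a_\star r_\star,\qquad\nu=a_\star r_\star\omega'(r_\star),\qquad P=(I-\nu\hat v\hat v^\top)^{1/2},
$$
$$
f(x)=\frac{\rho(x)-1-\nu\langle\hat v,u\rangle/r_\star}{1-\nu}.
$$
By Lemma A.1, $0<\nu\le\chi<1$ and $|\rho(x)-1|\le\chi|u|/r_\star$.

Both $\mathcal E$ and $f$ are convex, Lipschitz and smooth near $v$, and both vanish to first order at $v$. Their Hessians at $v$ are bounded above and below. Indeed, that of $\mathcal E$ is $a_\star P^2$, and that of $\rho$ has eigenvalues $a_\star\omega''(r_\star)$ and $a_\star\omega'(r_\star)/r_\star$. Since also $a(|x|)\asymp1/(1+|u|)$, we have for all $x$
$$
\mathcal E\asymp f\asymp\min(|u|^2,|u|),\qquad a(|x|)f\asymp\min(|u|^2,1),\qquad\mathcal E=\tfrac{a_\star}2|Pu|^2+O(|u|^3). \tag{A.2}
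$$
Moreover, $G=a(|x|)\big(u-(\rho-1)v\big)=a(|x|)P^2(u-fv)$. This proves (2).

Put $a_k=a(|x_k|)\le1/4$, $\alpha_k=\eta_ka_k$, $d_k=a_\star-a_k$ and $F_k=a_kf(x_k)$. The two expressions for $G$ show that
$$
u_{k+1}=(I-\alpha_kH)u_k+\alpha_kf_kHv+\eta_kH\zeta_k,\qquad u_0=-v, \tag{A.3}
$$
holds in each of two frames:

- the **plain frame**, where $f_k=\rho(x_k)-1$;
- the **Fisher frame**, where $(u_k,v,H,\zeta_k)$ stands for $(Pu_k,Pv,PHP,P^{-1}\zeta_k)$ and $f_k=f(x_k)\ge0$.

The scalars $a_k,\alpha_k,d_k,F_k$ are the same in both frames, and $|u_k|$ changes by a bounded factor. In each frame we use an eigenbasis of its own $H$, with signs chosen so that $v_j\ge0$.

**Lemma A.2.** In both frames, $\lambda_j\asymp j^{-\beta}$ and $\sum_{\lambda_j\le\lambda}v_j^2\asymp\lambda^s$ for $0<\lambda\le1$. Given the past, each $\zeta_{k,j}$ is centered, has variance at least $c/B_k$, and is sub-Gaussian with variance proxy $C/B_k$.

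*Proof.* For a unit vector $h$, a one-sample gradient in direction $h$ is bounded in absolute value by $|\langle h,z\rangle|$. Its variance is at least
$$
\mathbb E[\operatorname{Var}(y\mid z)\langle h,z\rangle^2]=a_\star|Ph|^2.
$$
Since $P$ and $P^{-1}$ are bounded, this gives the noise claims in both frames. By the min–max principle, the $j$th eigenvalue of $PHP$ lies in $[(1-\nu)\lambda_j,\lambda_j]$.

The tail estimate in the plain frame follows from the assumption. To transfer it, define in plain notation
$$
\ell_0(t)=\langle\hat v,e^{-tH}\hat v\rangle\asymp(1+t)^{-s},\qquad \ell(t)=\langle\hat v,e^{-tPHP}\hat v\rangle=\langle\hat v,e^{-tHP^2}\hat v\rangle .
$$
Duhamel's formula gives the renewal equation $\ell=\ell_0+\nu(-\ell_0')*\ell$. Hence
$$
\ell(t)=\sum_{n\ge0}\nu^n\,\mathbb P(\Sigma_n\le t<\Sigma_{n+1}),
$$
where $\Sigma_n$ is a sum of $n$ independent variables with survival function $\ell_0$. The $n$th probability is at most $(n+1)\ell_0(t/(n+1))\lesssim(n+1)^{1+s}(1+t)^{-s}$. The term $n=0$ equals $\ell_0(t)$. So $\ell(t)\asymp(1+t)^{-s}$.

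Let $\mu$ be the spectral measure of $\hat v$ for $PHP$. Then $\mu[0,\lambda]\le e\,\ell(1/\lambda)\lesssim\lambda^s$. For a large constant $L$, we also have
$$
\mu[0,\lambda]\ge\ell(L/\lambda)-e^{-L/2}\,\ell\big(L/(2\lambda)\big)\gtrsim\lambda^s.
$$
Since $Pv$ is a multiple of $\hat v$, this proves the claim. ∎

### A.2 Deterministic Estimates

This subsection applies to both frames. By Lemma A.2, there is $\epsilon_0\in(0,1)$ such that the modes with $\lambda_j\in(\epsilon_0\lambda,\lambda]$ satisfy $\sum v_j^2\asymp\lambda^s$ for every $\lambda\le1$. Put $m=s+4$. Summing over such windows gives, for $i=0,1,2$,
$$
\sum_jv_j^2\lambda_j^ie^{-\lambda_jt}\asymp\sum_jv_j^2\lambda_j^i(1+\lambda_jt)^{-m}\asymp(1+t)^{-s-i}. \tag{A.4}
$$
Splitting at $j=\max(J,t^{1/\beta})$ gives, uniformly in $J\ge1$,
$$
\sum_{j\ge J}\lambda_j^2e^{-\lambda_jt}\asymp\sum_{j\ge J}\lambda_j^2(1+\lambda_jt)^{-m}\asymp(J^\beta+t)^{-1-\kappa}. \tag{A.5}
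$$
Let $g$ and $h$ each have the form $(1+\lambda t)^{-c}$, with a fixed exponent and $\lambda\le\max(1,\lambda_1)$. Splitting according to whether $\tau_k\ge\tau_i/2$ gives
$$
\sum_{i\le k<K}\eta_k\,g(\tau_k)h(t_k-t_i)\lesssim g(\tau_i)\int_0^{\tau_i}h+h(\tau_i)\int_0^{\tau_i}g. \tag{A.6}
$$

For $k<K$ put $\pi_k(\lambda)=\eta_k\lambda(1+\lambda\tau_k)^{-m}$, so that $\sum_k\pi_k(\lambda)\le1$. Define a seminorm on sequences by
$$
[g]^2=\sum_jv_j^2\Big(\sum_{k<K}\pi_k(\lambda_j)g_k\Big)^2 .
$$
For $g\ge0$, expanding the square and using (A.4) gives
$$
[g]^2\asymp\sum_jv_j^2\Big(\sum_{k<K}\eta_k\lambda_je^{-\lambda_j\tau_k}g_k\Big)^2\asymp\sum_{k,l<K}\frac{\eta_kg_k\,\eta_lg_l}{(1+\tau_k+\tau_l)^{2+s}}. \tag{A.7}
$$
In particular, $[\boldsymbol\gamma]^2\asymp M_K$ for $\boldsymbol\gamma=(\gamma_k)$. Jensen's inequality and (A.4) give
$$
[g]^2\lesssim\sum_{k<K}\eta_kg_k^2(1+\tau_k)^{-1-s}. \tag{A.8}
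$$
Finally, define
$$
U_K=\sum_{i<K}\eta_i\gamma_i(1+\tau_i)^{-1-\min(s,\kappa)}.
$$
Note that $V_K\le U_K\lesssim\max_i\gamma_i\le\eta_0$ and $\Phi_K\lesssim1$. Below, $S,U,V$ denote the sequences $(S_k),(U_k),(V_k)$.

**Lemma A.3.**

1. $[S]^2\lesssim S_K$, and $[S]^2=o(S_K)$ as $T\to\infty$.
2. $[U]^2\lesssim M_K+V_K$.
3. $M_K\lesssim[V]^2+V_K$.

*Proof.* By (A.8) and (A.6),
$$
[S]^2\lesssim(1+T)^{-2s}+(1+T)^{-1-s}\int_0^T(1+t)^{-2s}dt,
$$
which gives the first claim.

By (A.6), $\sum_k\pi_k(\lambda)U_k\lesssim\sum_i\pi_i(\lambda)\gamma_i+U_K$. Hence $[U]\lesssim[\boldsymbol\gamma]+U_K$. If $s\ge\kappa$, then $U_K^2=V_K^2\lesssim V_K$. If $s<\kappa$, then (A.4) and Cauchy–Schwarz give
$$
U_K\asymp\sum_jv_j^2\sum_i\pi_i(\lambda_j)\gamma_i\lesssim[\boldsymbol\gamma].
$$
This proves the second claim.

If $\tau_i\ge2$, then $\sum_{i<k<K}\eta_k(1+t_k-t_i)^{-1-\kappa}\gtrsim1$. Since $\tau_k\le\tau_i$ for $k>i$, it follows that $\sum_k\pi_k(\lambda)V_k\gtrsim\sum_{\tau_i\ge2}\pi_i(\lambda)\gamma_i$. The remaining terms satisfy $\sum_{\tau_i<2}\pi_i(\lambda_j)\gamma_i\lesssim V_K$. So $[\boldsymbol\gamma]\lesssim[V]+V_K$, which gives the third claim. ∎

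### A.3 Moment Estimates

Define
$$
A_{k,l}=\sum_{k\le i<l}\alpha_i,\qquad Q_{k,l}(\lambda)=\prod_{k\le i<l}(1-\alpha_i\lambda),\qquad\bar Q_{k,l}(\lambda)=\prod_{k\le i<l}(1-\eta_ia_\star\lambda).
$$
For $\lambda\le\lambda_1$, we have $e^{-\lambda\tau_k/2}\le Q_{k+1,K}(\lambda)\le2e^{-\lambda A_{k,K}}$. The same lower bound holds for $\bar Q$.

The clock $A$ is random, and $a_k$ can be arbitrarily small. The next lemma shows that the clock rarely runs slowly.

**Lemma A.4.** For each fixed $c>0$, uniformly in $\lambda>0$,
$$
\|(1+\lambda A_{k,K})^{-c}\|_p\lesssim(1+\lambda\tau_k)^{-c}.
$$
In particular, $\|Q_{k,K}(\lambda_j)\|_p\le\|Q_{k+1,K}(\lambda_j)\|_p\lesssim(1+\lambda_j\tau_k)^{-m}$.

*Proof.* Work in the plain frame. Put $c_j^2=v_j^2+\epsilon\lambda_j$ and $\bar c^2=\sum_jc_j^2$. Since $\chi<1$, we can fix $\epsilon,\mu\in(0,1)$ such that
$$
\vartheta:=\sqrt{2\pi}\,\bar c\,(a_\star+\mu)<1.
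$$
Let $\xi_{k,j}=x_{k,j}/c_j$ and $h=\eta_k\lambda_j$. The conditional mean $\bar\xi$ of $\xi_{k+1,j}$ satisfies
$$
|\bar\xi|\le|\xi_{k,j}|-h\,(a_k|\xi_{k,j}|-a_\star).
$$
If $|\xi_{k,j}|\ge2$ and $a_k|\xi_{k,j}|\ge a_\star+\mu$, this gives $\cosh\bar\xi\le e^{-\mu h/2}\cosh\xi_{k,j}$. Otherwise we still have $\cosh\bar\xi\le e^h\cosh\xi_{k,j}$, and $\omega(r)\le4+\sqrt{2\pi}\,r$ implies $|\xi_{k,j}|\le C+\vartheta|x_k|/\bar c$.

By sub-Gaussianity, the noise multiplies the conditional expectation of $\cosh$ by at most $e^{Ch^2/c_j^2}\le e^{C\eta_0h/\epsilon}$. Decrease $\eta_0$ so that this is at most $e^{\mu h/4}$. In both cases,
$$
\mathbb E[\cosh\xi_{k+1,j}\mid x_k]\le(1-\mu h/8)\cosh\xi_{k,j}+Ch\cosh^\vartheta(|x_k|/\bar c).
$$
The function $\cosh\sqrt{\cdot}$ is convex, and $|x_k|^2/\bar c^2$ is a convex combination of the $\xi_{k,j}^2$. Hence
$$
\mathbb E\cosh(|x_k|/\bar c)\le\sup_j\mathbb E\cosh\xi_{k,j}.
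$$
Choose $L\ge1$ with $CL^\vartheta\le\mu L/8$. By induction and Jensen's inequality, the supremum is at most $L$ for all $k$. So every moment of $1/a_k$ is uniformly bounded.

Put $\Omega=\tau_k^{-1}\sum_{k\le i<K}\eta_i/a_i\ge1$. It has bounded moments, and Cauchy–Schwarz gives $A_{k,K}\ge\tau_k/\Omega$. Therefore $(1+\lambda A_{k,K})^{-c}\le\Omega^c(1+\lambda\tau_k)^{-c}$. ∎

In either frame, (A.3) gives $u_K=-q_K+b_K+n_K$, where
$$
q_K=Q_{0,K}(H)v,\quad b_K=\sum_{k<K}\alpha_kf_kQ_{k+1,K}(H)Hv,\quad n_K=\sum_{k<K}\eta_kQ_{k+1,K}(H)H\zeta_k .
$$
The weights in $n_K$ depend on later noise, so $n_K$ is not a martingale sum. We compare it with
$$
N_K=\sum_{k<K}\eta_k\bar Q_{k+1,K}(H)H\zeta_k.
$$
Put $\Gamma_j=\lambda_j\sum_{k<K}\pi_k(\lambda_j)\gamma_k$. By (A.5), $\sum_j\Gamma_j\asymp V_K$.

**Lemma A.5.** In both frames, $\|q_K\|_p^2\lesssim S_K$, $\|n_{K,j}\|_p^2\lesssim\Gamma_j$ and $\|n_K\|_p^2\lesssim V_K$. Moreover,
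$$
\|n_{K,j}-N_{K,j}\|_p^2\lesssim\Gamma_j\sum_{k<K}\pi_k(\lambda_j)\|d_k\|_{3p}^2. \tag{A.9}
$$

*Proof.* The bound on $q_K$ follows from Lemma A.4 and (A.4). By Lemma A.2, $N_{k,j}$ is a centered sub-Gaussian martingale sum with
$$
\|N_{k,j}\|_p^2\asymp\lambda_j^2\sum_{i<k}\eta_i\gamma_i\,\bar Q_{i+1,k}(\lambda_j)^2. \tag{A.10}
$$
Hence $\|N_{K,j}\|_p^2\lesssim\Gamma_j$. By (A.6), also $\sum_k\pi_k(\lambda_j)\|N_{k,j}\|_{3p}^2\lesssim\Gamma_j$.

Subtracting the recursions for $n$ and $N$ gives $n_K-N_K=\sum_k\eta_kd_kQ_{k+1,K}(H)HN_k$. By Hölder's inequality and Lemma A.4,
$$
\|n_{K,j}-N_{K,j}\|_p\lesssim\sum_k\pi_k(\lambda_j)\|d_k\|_{3p}\|N_{k,j}\|_{3p}.
$$
Cauchy–Schwarz gives (A.9). Since $|d_k|\le1$, the bounds on $n_K$ follow. ∎

**Lemma A.6.** $\|u_K\|_p^2\lesssim S_K+U_K$.

*Proof.* Work in the plain frame. Define a strictly lower triangular random matrix by
$$
\mathsf L_{l,k}=\alpha_k\sum_j\hat v_j^2\lambda_jQ_{k+1,l}(\lambda_j),\qquad k<l.
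$$
Telescoping in each index, and then using (A.4), gives the pathwise bounds
$$
\sum_k\mathsf L_{l,k}\le1,\qquad\sum_l\alpha_l\mathsf L_{l,k}\le\alpha_k,\qquad\mathsf L_{l,k}\lesssim\alpha_k(1+A_{k,l})^{-1-s}.
$$
Since $|f_k|\le\chi|u_k|/r_\star$, Jensen's inequality gives $|b_l|^2\le\chi^2\sum_k\mathsf L_{l,k}|u_k|^2$. Put $W_l=|q_l|^2+|n_l|^2$. Then
$$
|u_l|^2\le\frac{|b_l|^2}\chi+\frac{2W_l}{1-\chi}\le\chi\sum_k\mathsf L_{l,k}|u_k|^2+CW_l .
$$
Iterating gives $|u_K|^2\lesssim\sum_{n\ge0}\chi^n(\mathsf L^nW)_K$.

We bound $\mathsf L^n$ by locating one long jump, in the spirit of Kesten's bound (Athreya and Ney, 1972). In any chain $K=k_0>\dots>k_n=k$, some jump satisfies $A_{k_{i+1},k_i}\ge A_{k,K}/n$. Apply the third bound to that jump. Sum over $k_1,\dots,k_i$ with the first bound, and over $k_{i+1},\dots,k_{n-1}$ with the second. There are $n$ choices of $i$, so
$$
(\mathsf L^n)_{K,k}\le Cn^{2+s}\alpha_k(1+A_{k,K})^{-1-s}.
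$$
Since $\chi<1$, we obtain
$$
|u_K|^2\lesssim W_K+\sum_{k<K}\eta_k(1+A_{k,K})^{-1-s}W_k.
$$
Hölder's inequality, Lemmas A.4 and A.5, and (A.6) now give
$$
\|u_K\|_p^2\lesssim S_K+V_K+\sum_{k<K}\eta_k(1+\tau_k)^{-1-s}(S_k+V_k)\lesssim S_K+U_K.\qquad∎
$$

### A.4 Proof of Theorem 1 (Three-Term Law)

We use the following consequence of Cauchy–Schwarz. For a nonnegative, nonzero random variable $Y$,
$$
\mathbb E\min(Y,1)\ge\frac{(\mathbb EY)^2}{\mathbb EY+\mathbb EY^2}. \tag{A.11}
$$

**Step 1: the upper bound.** In the Fisher frame, $\alpha_kf_k=\eta_kF_k$ and $0\le F_k\lesssim|u_k|^2$. Hölder's inequality and Lemmas A.4 and A.6 give
$$
\|b_{K,j}\|_p\lesssim v_j\sum_k\pi_k(\lambda_j)(S_k+U_k).
$$
By Lemma A.3,
$$
\|b_K\|_p^2\lesssim[S]^2+V_K+M_K. \tag{A.12}
$$
Together with Lemma A.5, this gives $\|u_K\|_p^2\lesssim\Phi_K$. By (A.2), $\mathbb E\,\mathcal E(\theta_K)\lesssim\Phi_K$.

**Step 2: the signal term.** Work in the plain frame, and fix $j$ with $\lambda_jT\le1$. Put
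$$
Z_k=\lambda_j\sum_{i<k}\eta_i\zeta_{i,j},\qquad h=\max_{k\le K}\|x_{k,j}-Z_k\|_2.
$$
By (A.1), $x_{k,j}-Z_k=\lambda_j\sum_{i<k}\eta_i(a_\star v_j-a_ix_{i,j})$. Hence $h\le\frac14(v_j+\|Z_K\|_2+h)$.

Since $Z_K$ is centered, both $v_j$ and $\|Z_K\|_2$ are at most $\|Z_K-v_j\|_2$. Thus $h\le\frac23\|Z_K-v_j\|_2$, and so $\|u_{K,j}\|_2\ge v_j/3$. Summing over these modes gives $\mathbb E|u_K|^2\gtrsim S_K$.

**Step 3: the noise term.** From here on, use the Fisher frame. For an index $J$ to be chosen, put $Y=\sum_{j\ge J}(n_{K,j})_+^2$.

The variable $N_{K,j}$ is centered and has comparable $L^2$ and $L^4$ norms. Hölder's inequality therefore gives
$$
\mathbb E(N_{K,j})_+^2\ge\tfrac14(\mathbb E|N_{K,j}|)^2\gtrsim\mathbb EN_{K,j}^2.
$$
By (A.10) and (A.5), $\sum_{j\ge J}\mathbb E(N_{K,j})_+^2\ge c\sum_{j\ge J}\Gamma_j$, with $c$ independent of $J$.

The function $a$ is Lipschitz, so Lemma A.6 gives $\|d_k\|_6^2\lesssim S_k+\eta_0$. Splitting at $t_k=\lambda^{-1/2}$ shows that $\sum_k\pi_k(\lambda)S_k\le\lambda^{1/2}+\lambda+\lambda^{s/2}$. Now use (A.9) and the inequality $n_+^2\ge\frac12N_+^2-(n-N)^2$ to obtain
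$$
\mathbb EY\ge\Big(\frac c2-C\big(\eta_0+\lambda_J^{1/2}+\lambda_J+\lambda_J^{s/2}\big)\Big)\sum_{j\ge J}\Gamma_j .
$$
Fix $J$ large and decrease $\eta_0$ for the last time. By (A.5),
$$
\mathbb EY\gtrsim V_K. \tag{A.13}
$$
Lemma A.5 gives $\mathbb EY^2\lesssim V_K^2$. So (A.11) yields $\mathbb E\min(Y,1)\gtrsim V_K$.

Every coordinate of $b_K$ is nonnegative. Hence $Y\le|b_K+n_K|^2\le2|u_K|^2+2|q_K|^2$. With (A.2) and Step 2, we conclude that for every $K$
$$
V_K\lesssim\mathbb EF_K+S_K\lesssim\mathbb E|u_K|^2. \tag{A.14}
$$

**Step 4: the inflation term.** Put $g_k=\mathbb EF_k$. Since $F_k\ge0$,
$$
\mathbb Eb_{K,j}\ge v_j\sum_k\eta_k\lambda_je^{-\lambda_j\tau_k}g_k.
$$
By (A.7), $[g]^2\lesssim\mathbb E|b_K|^2$. Lemma A.3, (A.14) and Lemma A.5 now give
$$
M_K\lesssim[g]^2+[S]^2+V_K\lesssim\mathbb E|u_K+q_K-n_K|^2+S_K+V_K\lesssim\mathbb E|u_K|^2 .
$$

We have shown that $\mathbb E|u_K|^2\asymp\Phi_K$ and $\mathbb E|u_K|^4\lesssim\Phi_K^2\lesssim\Phi_K$. By (A.11) and (A.2),
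$$
\mathbb E\,\mathcal E(\theta_K)\asymp\mathbb EF_K\asymp\Phi_K.\qquad∎
$$

### A.5 An Expansion for Hard Tasks

Theorems 2 and 3 compare losses of the same order, so they need the leading constant. In the Fisher frame, define
$$
\mathcal S(t)=\sum_jv_j^2e^{-2a_\star\lambda_jt},\qquad\bar q_k=\bar Q_{0,k}(H)v,
$$
$$
\Delta_K=\sum_{k<K}\eta_kF_kQ_{k+1,K}(H)H(v-\bar q_k),
$$
$$
\Xi_K=\langle\bar q_K,\mathbb E\Delta_K\rangle,\qquad \Pi_K=\mathbb E|\Delta_K+n_K|^2.
$$
The function $\mathcal S$ does not depend on the schedule. By (A.4), $\mathcal S(t)\asymp t^{-s}$ and $-\mathcal S'(t)\asymp t^{-1-s}$ for $t\ge1$.

**Proposition A.7.** Let $s<\kappa$ and fix $\gamma>0$. Consider any sequence of schedules with $\eta_k\le\eta_0$, $\gamma_k\le\gamma$ and $T\to\infty$. The following hold for large $T$, with the constants in $\lesssim$ and $\gtrsim$ independent of $\gamma$ and of the sequence.

1. If $\Phi_K=O(T^{-s})$, then
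$$
\tfrac2{a_\star}\mathbb E\,\mathcal E(\theta_K)=\mathcal S(T)-2\Xi_K+\Pi_K+o(T^{-s}).
$$
2. We have $0\le\Xi_K\lesssim\gamma T^{-s}$. If $t_k\ge T/2$, then $|\Xi_K-\Xi_k|\lesssim\gamma\tau_kT^{-1-s}$.
3. We have $\Pi_K\lesssim V_K+M_K+o(T^{-s})$.
4. If the noise level equals $\gamma$ until time $t_\star=T-\delta\ge T/2$, then $\Xi_K\gtrsim\gamma T^{-s}$ and $\Pi_K\gtrsim\gamma^2(1+\delta)^{-s}$.

*Proof of 1.* Write $\bar q_{k+1}=(I-\alpha_kH)\bar q_k-\eta_kd_kH\bar q_k$ and add this to (A.3). We obtain
$$
u_K=-\bar q_K+\Delta_K+n_K-R_K,\qquad R_K=\sum_{k<K}\eta_k(d_k-F_k)Q_{k+1,K}(H)H\bar q_k .
$$
We show that $R_K$ is negligible, because $d_k-F_k$ averages to zero over long times.

In plain notation, $G(x_k)=a_ku_k-d_kv$. The definition of $f$ then gives
$$
d_k-F_k=\frac{\nu}{(1-\nu)r_\star}\langle\hat v,G(x_k)\rangle .
$$
For each fixed $j$, (A.1) gives
$$
\sum_{i<k}\eta_iG_j(x_i)=-x_{k,j}/\lambda_j+\sum_{i<k}\eta_i\zeta_{i,j}.
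$$
This has $L^4$ norm $O(1/\lambda_j+\sqrt T)$. Since $G$ is bounded, the coordinates $j>j_0$ contribute at most $CT(\sum_{j>j_0}\hat v_j^2)^{1/2}$ to $I_k:=\sum_{i<k}\eta_i(d_i-F_i)$. Letting $T\to\infty$ and then $j_0\to\infty$ gives $\max_{k\le K}\|I_k\|_4=o(T)$.

Return to the Fisher frame, fix $j$, and put $h_k=Q_{k+1,K}(\lambda_j)\bar Q_{0,k}(\lambda_j)$. Lemma A.4 gives $\|h_k\|_4\lesssim(1+\lambda_jT)^{-m}$. Also $|h_k-h_{k-1}|\le\lambda_j(\eta_{k-1}+\eta_k)h_{k-1}$. Summation by parts therefore yields, uniformly in $j$,
$$
\|R_{K,j}\|_2=v_j\lambda_j\Big\|\sum_{k<K}h_k(I_{k+1}-I_k)\Big\|_2\le o(1)\,v_j(1+\lambda_jT)^{2-m}.
$$
By (A.4), $\mathbb E|R_K|^2=o(T^{-s})$.

Next, $\|n_{K,j}\|_2\lesssim\lambda_j\sqrt T$ by Lemma A.5. Cauchy–Schwarz, (A.4) and (A.5) give
$$
|\langle\bar q_K,\mathbb En_K\rangle|\lesssim\sqrt T\sum_jv_j\lambda_je^{-a_\star\lambda_jT}\lesssim T^{-(s+\kappa)/2}=o(T^{-s}).
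$$
Since $e^{-t-t^2}\le1-t\le e^{-t}$ on $[0,1/2]$, (A.4) also gives $|\bar q_K|^2=\mathcal S(T)+O(T^{-1-s})$.

Finally, Step 1 of Appendix A.4 gives $\mathbb E|u_K|^2=O(T^{-s})$ and $\mathbb E|u_K|^3=o(T^{-s})$. Removing $R_K$ thus changes $\mathbb E|u_K|^2$ by $o(T^{-s})$. Expanding the remaining square and applying (A.2) proves the claim.

*Proof of 2.* By Lemma A.6, $\mathbb EF_i\lesssim S_i+\gamma$. So for $t_k\ge T/2$ and large $T$,
$$
\mathbb EF_k\lesssim\gamma,\qquad0\le\mathbb E\Delta_{k,j}\le v_j\lambda_j\sum_{i<k}\eta_i\,\mathbb EF_i\lesssim\gamma Tv_j\lambda_j .
$$
By (A.4), $\Xi_K\lesssim\gamma T^{-s}$. The coordinates of $\Delta_k$ are nonnegative, and
$$
\Delta_{k+1}=(I-\alpha_kH)\Delta_k+\eta_kF_kH(v-\bar q_k).
$$
Hence
$$
|\Xi_{k+1}-\Xi_k|\lesssim\gamma\eta_k\sum_jv_j^2e^{-a_\star\lambda_jT/2}(T\lambda_j^2+\lambda_j)\lesssim\gamma\eta_kT^{-1-s}.
$$
Summing over the steps gives the claim.

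*Proof of 3.* Coordinatewise, $0\le\Delta_K\le b_K$. Apply (A.12) and Lemmas A.3 and A.5.

*Proof of 4.* Let $1+\delta\le L\le T$ and $\lambda_j\in(\epsilon_0/L,1/L]$. The steps with $t_k\in[t_\star-L/4,t_\star)$ have total length at least $L/8$. Each of them has $t_k\ge T/4$ and $\tau_k\le2L$. For these steps,
$$
\mathbb EF_k\gtrsim V_k\gtrsim\gamma,\qquad Q_{k+1,K}(\lambda_j)\ge e^{-1},\qquad1-\bar Q_{0,k}(\lambda_j)\ge1-e^{-a_\star\epsilon_0/4}.
$$
Thus $\mathbb E\Delta_{K,j}\gtrsim\gamma v_j$ on a set of modes with $\sum v_j^2\asymp L^{-s}$.

Taking $L=T$, so that $\bar q_{K,j}\gtrsim v_j$, gives $\Xi_K\gtrsim\gamma T^{-s}$. Taking $L=1+\delta$ gives $\mathbb E|\Delta_K|^2\gtrsim\gamma^2(1+\delta)^{-s}$.

Since $\Delta_K\ge0$, (A.13) gives $\Pi_K\ge\mathbb EY\gtrsim V_K\gtrsim\mathbb E|n_K|^2$. Therefore
$$
\mathbb E|\Delta_K|^2\le2\Pi_K+2\mathbb E|n_K|^2\lesssim\Pi_K.\qquad∎
$$

### A.6 Proof of Theorem 2 (Optimal Annealing Fraction)

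Put $T_0=\gamma D$ and $w_0=\gamma^{2/(1+s)}$, so that $\gamma^2w_0^{-s}=w_0$. Since $\eta_k=B_k\gamma_k$, a schedule annealing a fraction $w$ switches at $t_\star=(1-w)T_0$ and has $\delta=T-t_\star\le wT_0/2$. Hence
$$
wT_0/2\le T_0-T\le wT_0 .
$$

**The ramp.** Use (1) with $\delta=\eta\lfloor w_0T_0/\eta\rfloor$, and spend the rest of the budget in the first phase. Because $(1+\kappa)/2<1$, the ramp uses a number of samples of order $\delta/\gamma$. It thus anneals a fraction of order $w_0$, which is at most $1/2$ when $\gamma_0$ is small.

Throughout this schedule, $\gamma_k\le\gamma\min\{1,((1+\tau_k)/\delta)^{(1+\kappa)/2}\}$. Direct summation and (A.8) give
$$
V_K\lesssim\gamma\delta^{-\kappa}=o(T_0^{-s}),\qquad M_K\lesssim\gamma^2\delta^{-s}\asymp w_0T_0^{-s}.
$$
By Theorem 1, every near-optimal schedule therefore has $\Phi_K=O(T_0^{-s})$, and so $T\asymp T_0$. Part 1 of Proposition A.7 applies both to such a schedule and to the ramp.

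**A common baseline.** Let $\Xi^0\ge0$ be the final value of $\Xi$ for the run that uses $(\eta,B_{\min})$ until time $T_0$. Put $\Lambda=\mathcal S(T_0)-2\Xi^0$ and
$$
X=T_0^{s}\Big(\tfrac2{a_\star}\mathbb E\,\mathcal E(\theta_K)-\Lambda\Big).
$$
Suppose first that $w\le1/2$. The schedule coincides with the baseline run until $t_\star$. Applying part 2 of Proposition A.7 to both runs gives $|\Xi_K-\Xi^0|\lesssim\gamma wT_0^{-s}$. On the other hand, $\mathcal S(T)-\mathcal S(T_0)\asymp wT_0^{-s}$. For small $\gamma_0$, part 1 therefore gives
$$
cw+T_0^s\Pi_K-o(1)\le X\le Cw+T_0^s\Pi_K+o(1).
$$
By part 3, the ramp has $X\lesssim w_0$ for large $D$. Hence so does every near-optimal schedule.

**Locating the optimum.** If $w_D>1/2$, then $T\le3T_0/4$. For small $\gamma_0$, parts 1 and 2 give
$$
\tfrac2{a_\star}\mathbb E\,\mathcal E(\theta_K)\ge(1-C\gamma)\,\mathcal S(3T_0/4)\ge(1+c)\,\mathcal S(T_0).
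$$
This means $X\gtrsim1$, which contradicts $X\lesssim w_0$ when $\gamma_0$ is small. So $w_D\le1/2$, and part 4 gives
$$
w_D+\gamma^2(w_D+1/T_0)^{-s}\lesssim w_0 .
$$
The first term forces $w_D\lesssim w_0$. For large $D$, the second forces $w_D\gtrsim w_0$. The ramp has a constant learning rate, so the same argument covers the restricted minimization. ∎

### A.7 Proof of Theorem 3 (Overtaking)

Here $T=t_\star+\delta\asymp t_\star$ and $\eta/B_2=o(T^{-s})$.

The constant-$B_2$ run has $V_K+M_K=o(T^{-s})$. Its noise level eventually lies below every fixed positive number, so part 2 of Proposition A.7 gives $\Xi_K=o(T^{-s})$. By parts 1 and 3,
$$
\tfrac2{a_\star}\mathcal E_{B_2}(T)=\mathcal S(T)+o(T^{-s}).
$$

For the switched run, direct summation and (A.8) give
$$
V_K\lesssim\gamma\delta^{-\kappa}+\eta/B_2=o(T^{-s}),\qquad M_K\lesssim\gamma^2\delta^{-s}+o(T^{-s}).
$$
All four parts of Proposition A.7 apply. They give $\Xi_K\asymp\gamma T^{-s}$, $\Pi_K\asymp\gamma^2\delta^{-s}$, and
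$$
\frac{\mathcal E_{B_1\to B_2}(T)}{\mathcal E_{B_2}(T)}-1=\frac{\Pi_K-2\Xi_K}{\mathcal S(T)}+o(1).
$$
Since $\mathcal S(T)\asymp t_\star^{-s}$ and $\gamma$ is fixed, the $o(1)$ term is absorbed into the terms of order $\gamma$ for large $t_\star$. This gives both bounds. ∎
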